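\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newenvironment{Remark}{\par\medskip\refstepcounter{Theorem}\noindent
\textit{Remark \theTheorem.}}{\hfill$\Box$\par\medskip}

\newcommand*{\RR}{{\mathbb R}}
\newcommand*{\G}{{\mathcal G}}
\newcommand*{\LL}{{\mathcal L}}
\newcommand*{\toD}{\stackrel{\mathcal D}{\longrightarrow}}

\begin{document}

\begin{center}\Large\bf
Least squares for stationary explosive autoregressions:\\
a short proof
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\centerline{\it Abstract}\bigskip

We give a short, self-contained proof of the theorem of H\"ausler and Luschgy
on the almost sure limit and the asymptotic normality of the least squares
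estimator for the stationary solution of a purely explosive autoregression.
It rests on one shift of a summation index.
\bigskip

\section{Introduction}

Let $(Z_n)_{n\geq1}$ be independent and identically distributed real random
variables with mean zero and variance $\sigma^2\in(0,\infty)$, and let
$\theta\in\RR^d$. In terms of $U_n=(Y_n,\ldots,Y_{n-d+1})^T$, the
autoregression
\begin{equation}\label{Eq:AR}
Y_n=\theta_1Y_{n-1}+\cdots+\theta_dY_{n-d}+Z_n\,,\quad n\geq1\,,
\end{equation}
reads $U_n=BU_{n-1}+Z_ne_1$. Here $e_1,\ldots,e_d$ is the standard basis of
$\RR^d$, and $B$ is the matrix with rows $\theta^T,e_1^T,\ldots,e_{d-1}^T$.

Assume throughout that the model is purely explosive, that is, all eigenvalues
of $B$ have modulus greater than one. Then $\theta_d\neq0$, and the norms of
$B^{-j}$ decay geometrically. Hence
\begin{equation}\label{Eq:Un}
U_n=-\sum_{j=1}^\infty B^{-j}e_1Z_{n+j}\,,\quad n\geq0\,,
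\end{equation}
converges almost surely and in $\LL^2(P)$, and substitution shows that it solves
the recursion. From here on, $(U_n)_{n\geq0}$ and $(Y_n)_{n\geq1-d}$ refer to
this solution. The main result of H\"ausler and Luschgy \cite{HL}, their
Proposition~3.3, says that the least squares estimator of $\theta$ converges
almost surely to
\begin{equation}\label{Eq:thetastar}
\theta^\ast=\left(-\frac{\theta_{d-1}}{\theta_d},\ldots,
-\frac{\theta_1}{\theta_d},\frac1{\theta_d}\right)^T
\end{equation}
and is asymptotically normal around this limit.

The process \eqref{Eq:Un} is a noncausal autoregression; see \cite{BDLR} and
\cite{LS}. It is well known that second order methods fit the causal model with
reciprocal roots to such a process; see e.g.~\cite{HV}. Asymptotic normality can
also be reached through the theorem of Anderson and Walker \cite{AW} on sample
autocorrelations of linear processes, combined with the delta method and the
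theory of the causal case (\cite{BD}, Theorems~7.2.2 and~8.1.1). That route
moves the work into the quoted theorems. The proof in \cite{HL} is direct. It
derives Yule--Walker equations for $\theta^\ast$, splits the error in the normal
equations into three terms, treats the coordinates of one of them in three
separate cases, and applies a stable central limit theorem for reverse
martingale differences.

We keep two ingredients of \cite{HL}: sums of products with the same lag nearly
cancel (Lemma~3.4 there), and the recursion can be read backwards (Remark~3.7
there; see also \cite{LS}). The simplification comes from reading the recursion
backwards at the outset. The cancellation then takes one line, the same for
every coordinate and every $d$. No case distinction, no entries of the matrices
$B^{-j}$ and no Yule--Walker equations are needed. The only limit theorems we
quote are Birkhoff's ergodic theorem, L\'evy's continuity theorem and Slutsky's
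lemma.

Section~\ref{Section:Backwards} sets up the backward recursion.
Section~\ref{Section:CLT} proves Propositions~3.2 and~3.3 of \cite{HL} under
their original assumptions, without using any result of that paper.

\section{The stationary solution read backwards}\label{Section:Backwards}

Put $\G_k=\sigma(Z_j:j\geq k)$. By \eqref{Eq:Un}, $U_{k-1}$ is a Borel function
of $(Z_k,Z_{k+1},\ldots)$, and the function does not depend on $k$ (give it the
value zero where the series diverges). The same is true of its last coordinate
$Y_{k-d}$. Thus $(U_n)$ and $(Y_n)$ are stationary, centered and square
integrable, and for $k\geq1$
\begin{equation}\label{Eq:future}
U_k\text{ and all }Y_\ell\text{ with }\ell>k-d
\text{ are }\G_{k+1}\text{-measurable,}
\end{equation}
whereas $Z_k$ is independent of $\G_{k+1}$. Since $(Z_k)$ is i.i.d., the ergodic
theorem gives
\begin{equation}\label{Eq:Birkhoff}
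\frac1n\sum_{k=1}^ng(Z_k,Z_{k+1},\ldots)\rightarrow E\,g(Z_1,Z_2,\ldots)
\quad\text{almost surely}
\end{equation}
for every Borel function $g$ with $E|g(Z_1,Z_2,\ldots)|<\infty$.

Set $a_0=1$ and $a_j=-\theta_j^\ast$ for $1\leq j\leq d$. After division by
$\theta_d$, equation \eqref{Eq:AR} becomes
\begin{equation}\label{Eq:backward}
\sum_{j=0}^da_jY_{k-d+j}=-\frac{Z_k}{\theta_d}\,,\quad k\geq1\,.
\end{equation}
Let $\gamma(j)=E(Y_0Y_j)$ and
$\Gamma=E(U_0U_0^T)=(\gamma(|j-\ell|))_{1\leq j,\ell\leq d}$.

\begin{Lemma}\label{Lemma:Gamma}
The matrix $\Gamma$ is positive definite.
\end{Lemma}

\textit{Proof.} Take a linear combination of $Y_{1-d},\ldots,Y_0$ whose
coefficients are not all zero. Let $cY_{k-d}$ be its earliest term with
$c\neq0$. By \eqref{Eq:future}, all $Y_\ell$ with $\ell>k-d$ are uncorrelated
with $Z_k$. So by \eqref{Eq:backward} the combination has covariance
$-c\sigma^2/\theta_d\neq0$ with $Z_k$, and its variance must be
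positive.\hfill$\Box$

\section{Central limit theorems via an index shift}\label{Section:CLT}

The first statement is Proposition~3.2 of \cite{HL}. Up to time reversal, it is
a special case of the martingale central limit theorem of Billingsley
\cite{Billingsley} and Ibragimov \cite{Ibragimov}. We prove it directly by the
classical device of dividing by conditional characteristic functions
(cf.~\cite{JS}, Chapter~VIII).

\begin{Proposition}\label{Proposition:CLT}
For every Borel map $h:\RR^d\rightarrow\RR^m$ with $E\|h(U_0)\|^2<\infty$,
\[
\frac1{\sqrt n}\sum_{k=1}^nh(U_k)Z_k\toD
N\bigl(0,\sigma^2E(h(U_1)h(U_1)^T)\bigr)\quad\text{as }n\to\infty\,.
\]
\end{Proposition}

\textit{Proof.} Fix $t\in\RR^m$ and write $\xi_k=t^Th(U_k)$,
$T_n=n^{-1/2}\sum_{k=1}^n\xi_kZ_k$ and $v=\sigma^2E\xi_1^2$. By the continuity
theorem it suffices to show $Ee^{iT_n}\rightarrow e^{-v/2}$.

First let $h$ be bounded. The characteristic function of $Z_1$ satisfies
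$\chi(s)=\exp(-\sigma^2s^2/2+o(s^2))$ as $s\to0$. Therefore
\[
\Pi_n:=\prod_{k=1}^n\chi\Bigl(\frac{\xi_k}{\sqrt n}\Bigr)
=\exp\Bigl(-\frac{\sigma^2}{2n}\sum_{k=1}^n\xi_k^2+o(1)\Bigr)\,,
\]
where $o(1)$ is uniform on the probability space. Thus $1/\Pi_n$ is uniformly
bounded for large $n$, and it tends to $e^{v/2}$ almost surely by
\eqref{Eq:Birkhoff}. The $k$-th factor
$e^{i\xi_kZ_k/\sqrt n}/\chi(\xi_k/\sqrt n)$ of $e^{iT_n}/\Pi_n$ is
$\G_k$-measurable, and by \eqref{Eq:future} it has conditional mean one given
$\G_{k+1}$. Conditioning on $\G_2,\ldots,\G_{n+1}$ in turn gives
$E(e^{iT_n}/\Pi_n)=1$. By bounded convergence,
\[
\bigl|e^{v/2}Ee^{iT_n}-1\bigr|\leq E\bigl|e^{v/2}-1/\Pi_n\bigr|\rightarrow0\,.
\]

For general $h$, form $T_{n,c}$ and $v_c$ in the same way from
$h1_{\{\|h\|\leq c\}}$. The summands of $T_n-T_{n,c}$ are orthogonal, by
\eqref{Eq:future} and $E(Z_k|\G_{k+1})=0$. Hence $E(T_n-T_{n,c})^2=v-v_c$, and
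the bounded case gives
\[
\limsup_{n\to\infty}\bigl|Ee^{iT_n}-e^{-v_c/2}\bigr|\leq\sqrt{v-v_c}\,.
\]
Since $v_c\rightarrow v$ as $c\to\infty$, the claim follows.\hfill$\Box$
\medskip

We turn to the least squares estimator
\[
\widehat\theta_n=\Gamma_n^{-1}\,\frac1n\sum_{k=1}^nU_{k-1}Y_k\,,\qquad
\Gamma_n=\frac1n\sum_{k=1}^nU_{k-1}U_{k-1}^T\,,
\]
with the convention $\Gamma_n^{-1}=0$ when $\Gamma_n$ is singular.

\begin{Theorem}\label{Theorem:Main}
{\rm(\cite{HL}, Proposition~3.3)} As $n\to\infty$, the estimator
$\widehat\theta_n$ tends to $\theta^\ast$ almost surely, and
\begin{equation}\label{Eq:main}
\sqrt n\,\bigl(\widehat\theta_n-\theta^\ast\bigr)\toD
N\Bigl(0,\frac{\sigma^2}{\theta_d^2}\,\Gamma^{-1}\Bigr)\,.
\end{equation}
\end{Theorem}

All the algebra is contained in the next lemma. It is a sample version of the
familiar fact, used in the Durbin--Levinson algorithm (\cite{BD}, Section~5.2),
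that a real stationary sequence has the same linear prediction coefficients in
both directions of time.

\begin{Lemma}\label{Lemma:Shift}
With $h(x)=-\theta_d^{-1}(x_d,\ldots,x_1)^T$, the random vectors
\[
R_n=\sum_{k=1}^nU_{k-1}\bigl(Y_k-U_{k-1}^T\theta^\ast\bigr)
-\sum_{k=1}^nh(U_k)Z_k\,,\quad n\geq1\,,
\]
are bounded in $\LL^1(P)$.
\end{Lemma}

\textit{Proof.} We have $Y_k-U_{k-1}^T\theta^\ast=\sum_{j=0}^da_jY_{k-j}$. For
$1\leq\ell\leq d$, the $\ell$-th coordinates of $U_{k-1}$ and $h(U_k)$ are
$Y_{k-\ell}$ and $-Y_{k-d+\ell}/\theta_d$. By \eqref{Eq:backward}, the $\ell$-th
coordinate of $R_n$ is therefore
\[
\sum_{j=0}^da_j\sum_{k=1}^n
\bigl(Y_{k-\ell}Y_{k-j}-Y_{k-d+j}Y_{k-d+\ell}\bigr)\,.
\]
The shift $k\mapsto k+j+\ell-d$ turns the first product into the second. As
$|j+\ell-d|\leq d$, the inner sum telescopes and at most $2d$ products remain.
Each has $\LL^1$-norm at most $\gamma(0)$ by the Cauchy--Schwarz
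inequality.\hfill$\Box$
\medskip

\textit{Proof of Theorem~\ref{Theorem:Main}.} By \eqref{Eq:Birkhoff} and
Lemma~\ref{Lemma:Gamma}, almost surely $\Gamma_n$ is invertible for all large
$n$, $\Gamma_n^{-1}\rightarrow\Gamma^{-1}$ and
\begin{equation}\label{Eq:aslimit}
\widehat\theta_n\rightarrow\Gamma^{-1}E(U_0Y_1)\,.
\end{equation}
Take $h$ and $R_n$ from Lemma~\ref{Lemma:Shift}. Whenever $\Gamma_n$ is
invertible,
\begin{equation}\label{Eq:expansion}
\sqrt n\,\bigl(\widehat\theta_n-\theta^\ast\bigr)
=\Gamma_n^{-1}\Bigl(\frac1{\sqrt n}\sum_{k=1}^nh(U_k)Z_k
+\frac{R_n}{\sqrt n}\Bigr)\,,
\end{equation}
and $R_n/\sqrt n\rightarrow0$ in probability. Reversing the coordinates of $U_1$
preserves the covariance matrix $(\gamma(|j-\ell|))$, so
$E(h(U_1)h(U_1)^T)=\theta_d^{-2}\Gamma$. Proposition~\ref{Proposition:CLT} and
Slutsky's lemma now give \eqref{Eq:main}. In particular
$\widehat\theta_n\rightarrow\theta^\ast$ in probability, so the almost sure
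limit in \eqref{Eq:aslimit} equals $\theta^\ast$.\hfill$\Box$
\medskip

The last step shows $\Gamma\theta^\ast=E(U_0Y_1)$. Thus the Yule--Walker
equations of \cite{HL}, Lemma~2.6, come out as a by-product.

\begin{Remark}
Both central limit theorems also hold in the stronger sense of mixing
convergence (see \cite{HLbook} for this notion). Take $T_n$ and $v$ from the
proof of Proposition~\ref{Proposition:CLT}. Dropping the first $r$ summands
changes $T_n$ by a term tending to zero and makes it independent of
$Z_1,\ldots,Z_r$. Hence
\[
E\bigl(Ve^{iT_n}\bigr)\rightarrow E(V)\,e^{-v/2}
\]
for every integrable function $V$ of finitely many $Z_j$. This extends to all
integrable $V$ by conditioning on $\G_1$ and approximating in $\LL^1(P)$. That
is mixing convergence, and \eqref{Eq:expansion} carries it over to
\eqref{Eq:main}.

The case $h=1$ also yields the mixing central limit theorem for
$\sum_{k=1}^nU_k$ in \cite{HL}, Proposition~2.4. Indeed, summing \eqref{Eq:AR}
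shows that every coordinate of $(1-\sum_j\theta_j)\sum_{k=1}^nU_k$ differs from
$\sum_{k=1}^nZ_k$ by a sequence bounded in $\LL^1(P)$, and
$\sum_j\theta_j\neq1$ because $1$ is not an eigenvalue of $B$.
\end{Remark}

\end{document}
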